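# Square-Root Query Complexity of Quantum Zero-Sum Games via Coherent Path Following

Claude

*Autonomous unpublished manuscript*

A zero-sum game can be solved without reading most of it. Grigoriadis and Khachiyan [GK95] found $\epsilon$-Nash equilibria of $d\times d$ matrix games from $d\cdot\mathrm{poly}(\log d,1/\epsilon)$ entries. Quantum algorithms reduce the leading factor to $\sqrt d$ [LCW19, AG19b, BGJ$^+$23]. Quantum semidefinite programming solvers [BS17, AGGW17, BKL$^+$19, AG19a] reach the same scaling when one player chooses a density matrix. In all of these algorithms, at least one player's strategy is stored as a short classical list.

In a quantum zero-sum game both players choose density matrices, and no such list exists. These games model one-turn quantum refereed games and semidefinite programs with a matrix-valued constraint [JW09]. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras and Jordan [VVM$^+$23] asked how to solve them while preparing few quantum states for the referee. We take this cost as the complexity measure and ask:

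> How many calls to the referee does it take to reach a Nash equilibrium of a quantum zero-sum game?

Concretely, Alice sends a state $\alpha$ on $\mathbb C^{d_A}$ and Bob sends a state $\beta$ on $\mathbb C^{d_B}$. Put $d=d_A+d_B$. Alice maximizes, and Bob minimizes, $\phi(\alpha,\beta)=\mathrm{Tr}[U(\alpha\otimes\beta)]$, where $U$ is Hermitian and $\|U\|\le1$. The pair is an *$\epsilon$-Nash equilibrium* if
$$\max_{\tilde\alpha}\phi(\tilde\alpha,\beta)-\min_{\tilde\beta}\phi(\alpha,\tilde\beta)\le\epsilon .\qquad\text{(Duality Gap)}$$

A *referee* is a unitary $V$ with $(\langle0|\otimes I)V(|0\rangle\otimes I)=U$, on an ancilla register of arbitrary fixed size. A *query* is a controlled application of $V$, $V^\dagger$, $\bar V$ or $V^\top$. Any circuit for the referee's measurement supplies all four. To obtain $V$, run the circuit, rotate an ancilla by the payoff, and uncompute. For the others, invert or conjugate the gates.

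Earlier work counts iterations. Jain and Watrous [JW09] use $O(\log d/\epsilon^2)$ iterations of Matrix Multiplicative Weights Update (MMWU). The single-call method of [VVM$^+$23] uses $O(\log d/\epsilon)$, and its dependence on $\epsilon$ is tight for its averaging rule [SVX26]. Faster game-dependent rates hold when there is a full-rank equilibrium [SVX25]. Each iteration, however, requests the entire feedback matrices
$$\Xi_A(\beta)=\mathrm{Tr}_B[U(I\otimes\beta)],\qquad \Xi_B(\alpha)=\mathrm{Tr}_A[U(\alpha\otimes I)],$$
which must be learned from many queries. We know of no algorithm for general quantum zero-sum games that makes $o(d)$ queries, even at constant $\epsilon$. This raises a second question:

> Does the square-root speedup survive when neither player has a classical strategy?

We show that it does. Specifically, we prove that (i) **every method that writes down its strategies needs nearly $d$ queries**, and (ii) **$\sqrt d\cdot\mathrm{poly}(\log d,1/\epsilon)$ queries suffice** to prepare an equilibrium of any game and to estimate its value. The exponent $1/2$ is optimal.

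## EXPLICIT-ITERATE METHODS

MMWU, matrix mirror-prox and their single-call variants return classical descriptions of states. The first bound below therefore applies to all of them, however their feedback is estimated. Both bounds follow from standard arguments.

**Theorem 1 (Lower Bounds).** *Let $\epsilon\le1/10$ and let $d$ be large.*

*(a) Returning a classical description of an $\epsilon$-Nash equilibrium with probability $2/3$ takes $\Omega(d/\log d)$ queries.*

*(b) Preparing an $\epsilon$-Nash equilibrium to trace distance $1/10$ takes $\Omega(\sqrt d/\epsilon)$ queries. So does estimating the value to within $\epsilon$ with probability $2/3$.*

*Proof.* By symmetry assume $d_A\ge d_B$. For real $U$, use the real symmetric referee with block rows $(U,\sqrt{I-U^2})$ and $(\sqrt{I-U^2},-U)$.

(a) Take $2^{\Omega(d)}$ real unit vectors $v$ with pairwise overlaps at most $1/2$ in absolute value, and let $U=|v\rangle\langle v|\otimes I$. An $\epsilon$-Nash equilibrium has $\langle v|\alpha|v\rangle\ge9/10$, which determines $v$. A query can be simulated by exchanging $O(\log d)$ qubits with a party who knows $v$. By the interactive Holevo bound [CDNT98], conveying $\Omega(d)$ bits of information requires $\Omega(d)$ qubits of communication.

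(b) Compare $U_0=0$ with $U_i=5\epsilon|i\rangle\langle i|\otimes I$. The referees differ by $O(\epsilon)$, and only where Alice's register is $|i\rangle$. By the hybrid argument [BBBV97], the final states of a $T$-query algorithm satisfy $\sum_i\|v_i-v_0\|^2=O(\epsilon^2T^2)$. The game $U_i$ has value $5\epsilon$, and its $\epsilon$-Nash equilibria have $\langle i|\alpha|i\rangle\ge4/5$. Either task therefore forces $\|v_i-v_0\|=\Omega(1)$ for at least half of the indices $i$. ∎

## COHERENT PATH-FOLLOWING (CPF) METHOD

**Theorem 2 (Main Result).** *For all $\epsilon,\lambda\in(0,1)$ and $k\ge1$, there is a quantum algorithm making*
$$\sqrt d\cdot\mathrm{poly}(\log d,\,1/\epsilon,\,k,\,1/\lambda)$$
*queries with the following guarantee. For every referee there is an $\epsilon$-Nash equilibrium $(\alpha,\beta)$ such that the output is within trace distance $\lambda$ of $(\alpha\otimes\beta)^{\otimes k}$. Consequently, $\sqrt d\cdot\mathrm{poly}(\log d,1/\epsilon)$ queries suffice to estimate the value to within $\epsilon$ with probability $2/3$.*

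For $n$ qubits per player and $\epsilon=1/\mathrm{poly}(n)$, the query complexity is thus $2^{n/2}$ up to $\mathrm{poly}(n)$ factors. This is quadratically below the cost of any explicit-iterate method. The theorem bounds queries only: we do not bound the number of gates between them, and we have not optimized the polynomial.

The natural approach is to run MMWU on quantum states. Each new Gibbs state then consumes copies of earlier iterates, so the number of copies grows geometrically with the number of rounds, as in other nonlinear quantum iterations [LO08]. We instead follow a path of entropy-regularized equilibria, a variant of the quantal response equilibria of [MP95, SVX25]. We show that the Gram matrix of these equilibria, taken over all referees, changes along the path by an amount that few queries can produce. The adversary method for state conversion [LMR$^+$11, Bel15, BY23] turns this into an algorithm (Algorithm 1).

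The main obstacle comes from non-commutativity. A perturbation of one player's purified state changes the feedback through coefficient matrices $X_i$. The sum $\sum X_iX_i^\dagger$ is bounded, but $\sum X_i^\dagger X_i$ can have norm of order $d$, for example when $U=\mathrm{SWAP}$. We need both sums to be bounded. Lemma 5 achieves this by filtering each state through the spectrum of its own feedback, self-consistently. The zero-sum property makes the self-consistency equation well conditioned.

**Conventions.** Put $b=8\ln d/\epsilon$. The letter $K$ denotes a quantity at most $Cb^C$, for an absolute constant $C$. It may change from line to line, and it depends on no parameter other than $b$.

Let $\mathcal H=\mathbb C^d\otimes\mathbb C^d$, and identify a $d\times d$ matrix $Y$ with $|Y\rangle=\sum Y_{ij}|i\rangle|j\rangle\in\mathcal H$. Matrices act on the first factor, so $M|Y\rangle=|MY\rangle$. On a direct sum of copies of $\mathcal H$ they act in every summand.

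## THE EQUILIBRIUM PATH

Write $\mathbb C^d=\mathbb C^{d_A}\oplus\mathbb C^{d_B}$, with projectors $\Pi_A,\Pi_B$, and extend $U$ by zero to $\mathbb C^d\otimes\mathbb C^d$. For $s\in[0,1]$ define
$$W=sb\,(U-\mathrm{SWAP}\,U\,\mathrm{SWAP})-8b\,(\Pi_A\otimes\Pi_A+\Pi_B\otimes\Pi_B),\qquad S(Y)=\mathrm{Tr}_2[W(I\otimes Y)].$$
Then $\|S(Y)\|\le K\|Y\|_1$ and $S(Y^\dagger)=S(Y)^\dagger$. The first term of $W$ is odd under the swap. Hence, for every complex matrix $Y$,
$$\mathrm{Re}\,\langle Y|S(Y)\rangle=-8b\left(|\mathrm{Tr}\,\Pi_AY|^2+|\mathrm{Tr}\,\Pi_BY|^2\right)\le0.\tag{1}$$
We write $\langle Y|W|Z\rangle$ for the $d\times d$ matrix $(I\otimes\langle Y|)(W\otimes I)(I\otimes|Z\rangle)=S(ZY^\dagger)$. Other operators inside such a bracket act on the bra and the ket.

**Lemma 1 (Regularized Equilibria).** *The equation*
$$h=8bI+S(e^h)\tag{2}$$
*has exactly one Hermitian solution for which $e^h=\alpha\oplus\beta$ has $\mathrm{Tr}\,\alpha,\mathrm{Tr}\,\beta\in(1/2,3/2)$. Its spectrum lies in $[-6b,1]$. At $s=0$ it does not depend on $U$. At $s=1$ the normalized pair is an $\epsilon/2$-Nash equilibrium.*

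*Proof.* Let $\varrho(\alpha)=\mathrm{Tr}(\alpha\ln\alpha-\alpha)+4b(\mathrm{Tr}\,\alpha-1)^2$. The function $sb\,\phi(\alpha,\beta)-\varrho(\alpha)+\varrho(\beta)$ is strictly concave-convex. It has a unique saddle point among positive semidefinite pairs with traces in $[1/2,3/2]$.

For fixed trace $t$, the optimal $\alpha$ is proportional to $e^{sb\Xi_A(\beta)}$. The derivative of the resulting objective in $t$ is
$$\ln\mathrm{Tr}\,e^{sb\Xi_A(\beta)}-\ln t-8b(t-1).$$
The first term lies in $[-3b/2,5b/2]$, so the optimal $t$ is interior. The same holds for $\beta$. The stationarity conditions are then exactly (2). They give $h\succeq-6bI$, and the trace bounds give $h\preceq I$.

At $s=1$, each normalized state is a Gibbs response to the other at inverse temperature at least $b/2$. By the Gibbs variational principle, each is within $2\ln d/b=\epsilon/4$ of a best response. ∎

Put $a=e^{h/2}$. Then $\|a\|_F^2\le3$ and $h=8bI+\langle a|W|a\rangle$.

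**Functional calculus.** Let $\oint$ denote $\frac1{2\pi i}\int d\zeta$ around the rectangle $[-6b-1,2]\times[-1,1]$, and let $R_\zeta(x)=(\zeta-x)^{-1}$. On this contour $\|R_\zeta(h)\|\le1$. With $\psi(\zeta,\omega)=\tanh((\zeta-\omega)/4)/(\zeta-\omega)$, define
$$f(x)=\oint f(\zeta)R_\zeta(x),\qquad D_f^{x,y}(n)=\oint f(\zeta)R_\zeta(x)\,n\,R_\zeta(y),\qquad \Psi^{x,y}(n)=\oint\!\!\oint\psi(\zeta,\omega)R_\zeta(x)\,n\,R_\omega(y).$$
We omit the superscripts when $x=y=h$. In an eigenbasis of $h$, the map $D_f$ multiplies entries by divided differences of $f$, and $\Psi$ multiplies them by $\psi(h_i,h_j)\in(0,1/4]$. The corresponding scalar identity gives
$$e^{x/2}-e^{y/2}=e^{x/2}\,\Psi^{x,y}(x-y)+\Psi^{x,y}(x-y)\,e^{y/2},\tag{3}$$
a finite-difference form of quantum belief propagation [Has07].

**Spectral bands.** Fix a smooth real function $\chi$ supported in $[-1,1]$ with $\sum_{\ell\in\mathbb Z}\chi(\cdot-\ell)^2=1$. Let $\Lambda=\mathbb Z\cap[-6b-1,2]$. For $\ell\in\Lambda$ put
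$$g_\ell(\zeta)=\frac1{1+e^{\ell-\zeta}},\qquad a_\ell=\chi(h-\ell)\,a,\qquad\tau_\ell=g_\ell(h)^{-1}a_\ell .$$
Let $|\tau\rangle=\bigoplus_\ell|\tau_\ell\rangle\in\mathcal H^\Lambda$ and $G=\bigoplus_\ell g_\ell$. Since $\sum_\ell a_\ell^2=e^h$, we have
$$h=8bI+\langle\tau|G(h)WG(h)|\tau\rangle,\qquad\|\tau_\ell\|\le7e^{\ell/2},\qquad\langle\tau|\tau\rangle=O(1).\tag{4}$$

**Linear responses.** A real-linear map on a complex Hilbert space has a unique form $\mathcal A|Y\rangle=L|Y\rangle+(I\otimes\langle Y|)\theta$, with $L$ an operator and $\theta$ a vector in the tensor square. Its complexification acts on pairs consisting of a column $c$ and a row $\rho$:
$$\mathcal A^{\mathbb C}(c,\rho)=\big(Lc+(I\otimes\rho)\theta,\ \ \rho L^\dagger+\theta^\dagger(I\otimes c)\big).$$
Call $\mathcal A$ *stable* if $I-\mathcal A$ and $I-L$ have inverses of norm at most $K$. Then so does $I-\mathcal A^{\mathbb C}$. We need two such maps, on $\mathcal H$ and on $\mathcal H^\Lambda$:
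$$\mathcal A_1(Y)=\Psi\big(S(Ya+aY^\dagger)\big)\,a+a\,\Psi\big(S(aY+Y^\dagger a)\big),$$
$$\mathcal A_2|Y\rangle=D_G\big(\langle\tau|G(h)W|Y\rangle+\langle Y|WG(h)|\tau\rangle\big)\,|\tau\rangle .$$

**Lemma 2 (Monotonicity).** *Both $\mathcal A_1$ and $\mathcal A_2$ are stable. The path $s\mapsto a$ is smooth, with $\|\dot a\|_F\le K$.*

*Proof.* Suppose $M\succeq0$, and $\mathcal T$ is real-linear with $\mathrm{Re}\langle Y|\mathcal TY\rangle\le0$ for all $Y$. Then $\|(I-M^{1/2}\mathcal TM^{1/2})^{-1}\|\le1$. Therefore
$$(I-M\mathcal T)^{-1}=I+M^{1/2}(I-M^{1/2}\mathcal TM^{1/2})^{-1}M^{1/2}\mathcal T$$
has norm at most $1+\|M\|\|\mathcal T\|$.

We have $\mathcal A_1=\Psi\mathcal T$ with $\mathcal TY=S(Z_1+Z_1^\dagger)a+aS(Z_2+Z_2^\dagger)$, where $Z_1=Ya$ and $Z_2=aY$. By (1),
$$\mathrm{Re}\langle Y|\mathcal TY\rangle=\tfrac12\sum_{i=1,2}\langle Z_i+Z_i^\dagger|S(Z_i+Z_i^\dagger)\rangle\le0 .$$
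For the complex-linear part of $\mathcal T$, the same quantity is $\sum_i\mathrm{Re}\langle Z_i|S(Z_i)\rangle\le0$.

We have $\mathcal A_2=M\mathcal T$ with $(\mathcal TY)_\ell=S(Z+Z^\dagger)a_\ell$ and $Z=\sum_\ell Y_\ell a_\ell$. Here $M$ multiplies entry $(i,j)$ of summand $\ell$ by
$$\frac{g_\ell(h_i)-g_\ell(h_j)}{(h_i-h_j)\,g_\ell(h_j)}\;\mathbf 1[\,|h_j-\ell|\le1\,]\in[0,1].$$
The same computation applies to this $\mathcal T$ and to its complex-linear part. All these maps have norm at most $K$, which proves stability.

Finally, consider the equation $a=\exp\big((8bI+S(a^2))/2\big)$ on Hermitian matrices. By (3), its Jacobian is $I-\mathcal A_1$. The implicit function theorem and the uniqueness in Lemma 1 give smoothness. They also give $(I-\mathcal A_1)\dot a=\Psi(n)a+a\Psi(n)$ with $n=\dot S(a^2)$. The right side has Frobenius norm at most $K$. ∎

## KERNEL CALCULUS

Fix $s$ and a finite set $\mathcal V$ of referees. A *family* $P$ assigns a matrix $P_V$ to each $V\in\mathcal V$, and $\|P\|=\max_V\|P_V\|$. A *kernel* assigns a matrix to each pair $(V,V')$. **Inside a kernel, unprimed families are evaluated at $V$ and primed families at $V'$.** Put
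$$O=\begin{pmatrix}0&V\\V^\dagger&0\end{pmatrix}\oplus\begin{pmatrix}0&\bar V\\V^\top&0\end{pmatrix},\qquad\delta=a-a' .$$
The Hermitian unitary $O$ costs four queries. For a kernel $E$, define
$$\gamma(E)=\inf\{\|P\|\|Q\|:E=PQ'\},\qquad q(E)=\inf\{\|P\|\|Q\|:E=P((O-O')\otimes I)Q'\}.$$
Direct sums of factorizations show that both satisfy the triangle inequality. In Lemma 8, $q$ will measure queries and $\gamma$ will measure error.

Take parameters $\eta\le1/2$, an integer $p\ge2$, $\mu=2^{-p}$, and $N\ge\eta^{-2}$, all to be fixed later. Define
$$\kappa=e^{-N\|\delta\|_F^2},\qquad[E]_j=\inf_J\big\{\gamma(\kappa^jE-J)+\mu\,q(J)\big\}.$$

**Lemma 3 (Localization).** *We have $\gamma(\kappa)\le1$. For $m=i+i'\ge1$, we have $\gamma\big(\kappa\,|\delta\rangle^{\otimes i}\otimes\langle\delta|^{\otimes i'}\big)\le(m/N)^{m/2}$.*

*Proof.* In the Fock space over $\mathcal H$, consider the coherent states $\mathrm{coh}(v)=e^{-\|v\|^2/2}\bigoplus_iv^{\otimes i}/\sqrt{i!}$. Since $\langle a|a'\rangle$ is real, the unitary displacement by $\sqrt N a$ maps $\mathrm{coh}(-\sqrt Na')$ to $\mathrm{coh}(\sqrt N\delta)$ with no phase. Projecting onto $i$ particles gives $\gamma(\kappa^{1/2}|\delta\rangle^{\otimes i})\le\sqrt{i!/N^i}$. Taking adjoints and exchanging $V$ and $V'$ gives the same bound for bras. Now take tensor products. ∎

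The following rules come directly from the definitions:
$$[PEQ']_j\le\|P\|\|Q\|\,[E]_j,\qquad[E\otimes E_1]_{j+i}\le[E]_j\,\gamma(\kappa^iE_1).\tag{5}$$
In particular, $[E]_j$ is nonincreasing in $j$. The norms $\gamma$, $q$ and $[\cdot]_j$ are invariant under the involution $E^*(V,V')=E(V',V)^\dagger$. They are also invariant under entrywise conjugation, because $\bar O$ is $O$ with its summands exchanged. We never assume a bound on the ordinary matrix product of two general kernels.

**Regular families.** Call a family $X$ *regular* if $\|X\|\le K$ and $X-X'=X^\flat+J$, where $q(J)\le K$ and
$$X^\flat=P_1(|\delta\rangle\otimes I)Q_1'+P_2(\langle\delta|\otimes I)Q_2',\qquad\|P_i\|\|Q_i\|\le K .$$
For regular $X$, rule (5) and Lemma 3 give
$$[X-X']_j\le K\big([\,|\delta\rangle]_j+\mu\big),\qquad\gamma\big(\kappa\,(X^\flat)^{\otimes m}\big)\le\big(K\sqrt{m/N}\big)^m.\tag{6}$$

Regularity is preserved by products and tensor products, since $XY-X'Y'=X(Y-Y')+(X-X')Y'$. It is preserved by inverses of norm at most $K$, since $X^{-1}-X'^{-1}=-X^{-1}(X-X')X'^{-1}$. It is also preserved by adjoints, by conjugation, and by sums or integrals of total weight at most $K$.

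The family $|a\rangle$ is regular by definition, and $W$ is regular because $q(W-W')\le K$. Hence $h$, $R_\zeta(h)$ and $G(h)$ are regular. So is $|\tau\rangle$. Indeed, $\tau_\ell=f(h-\ell)a$ for the fixed smooth compactly supported function $f=\chi/g_0$, and we can apply Fourier inversion together with
$$e^{ith}-e^{ith'}=i\int_0^te^{iyh}(h-h')e^{i(t-y)h'}dy .$$

**Approximate identities.** Call a kernel $E$ *bounded* if $\gamma(\kappa^iE)\le K$ for an absolute constant $i$. Fix a bounded kernel $Z$, a tolerance $\nu\ge\mu$ and a level $j_0$. Write $E\approx E_1$ *relative to $(Z,\nu,j_0)$* if, for some absolute constant $i$,
$$[E-E_1]_{j+i}\le K\big(\eta\,[Z]_j+\nu\big)\qquad\text{for all }j\ge j_0 .$$
This relation is preserved by left multiplication by unprimed families and right multiplication by primed families, of norm at most $K$. It is also preserved by tensoring with $I$, by $*$, by conjugation and by contour integration. We use two further rules.

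*Exchange.* If $X$ is regular, $E$ is bounded and $[E]_j\le K[Z]_j$ for all $j$, then $X\otimes E\approx X'\otimes E$. Indeed, $[X^\flat\otimes E]_{j+1}\le KN^{-1/2}[E]_j$ and $[J\otimes E]_i\le K\mu$.

*Absorption.* If $Z\approx0$ and $\eta\le1/(2K)$, then $[Z]_j\le K\nu$ for all $j\ge j_0+O(p)$. To see this, iterate $[Z]_{j+i}\le\frac12[Z]_j+K\nu$ a total of $p$ times, starting from $[Z]_{j_0+O(1)}\le K$.

No $K$ depends on $\eta$, and absorption is used only twice. We may therefore fix $\eta$ small enough for both uses, with $1/\eta$ polynomial in $b$.

**Lemma 4 (Elimination).** *Let $L,\theta$ be regular families that define a stable map $\mathcal A$ at every $V$. Let $c$ be a bounded column-vector kernel with $[c]_j\le K[Z]_j$ for all $j$, and put $\rho=-c^*$. If $c\approx Lc+(I\otimes\rho)\theta'$, then $c\approx0$.*

*Proof.* Applying $*$ to the hypothesis gives $\rho\approx\rho L'^\dagger+\theta^\dagger(I\otimes c)$. With $Y=(I-L^\dagger)^{-1}$, this becomes $\rho\approx\theta^\dagger(Y'\otimes c)$. The family $\vartheta=(I\otimes Y)\theta$ is regular. Substituting for $\rho$ and then exchanging gives
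$$c\approx Lc+(I\otimes\theta^\dagger)(\vartheta'\otimes c)\approx Lc+(I\otimes\theta^\dagger)(\vartheta\otimes c)=:\tilde Lc .$$
The family $I-\tilde L$ is unprimed, and it is a Schur complement of $I-\mathcal A^{\mathbb C}$. Its inverse is therefore a block of $(I-\mathcal A^{\mathbb C})^{-1}$ and has norm at most $K$. Multiply by this inverse on the left. ∎

## THE FILTERED FEEDBACK

Let $|z\rangle=\bigoplus_\ell|z_\ell\rangle\in\mathcal H^\Lambda$ be a vector of commuting formal variables. Write a homogeneous matrix polynomial of degree $m$ as $X=\sum_wX_wz^w$, where $w$ ranges over ordered $m$-tuples of variables. Taking infima over such representations, define
$$\|X\|_{\rm row}=\inf\Big\|\sum X_wX_w^\dagger\Big\|^{1/2},\quad\|X\|_{\rm col}=\inf\Big\|\sum X_w^\dagger X_w\Big\|^{1/2},\quad\|X\|_2=\inf\Big(\sum\|X_w\|_F^2\Big)^{1/2}.$$
Fix a radius $r>0$. From now on, each norm of a polynomial means the sum over $m$ of $r^m$ times the above quantity for its degree-$m$ part. Put $\|X\|_\star=\max(\|X\|_{\rm row},\|X\|_{\rm col})$.

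The row and column norms are submultiplicative and are unchanged by tensoring with $I$. Also,
$$\|XY\|_2\le\|X\|_{\rm col}\|Y\|_2,\qquad\|XY\|_2\le\|X\|_2\|Y\|_{\rm row}.\tag{7}$$
Both norms are at most $\|\cdot\|_2$. Equality holds for the column norm of a column vector and for the row norm of a row vector. The vector $|z\rangle$ has row norm $r$.

**Lemma 5 (Filtered Feedback).** *There is a radius $r$, independent of $p$ and with $1/r\le K$, for which the following holds at every referee. Modulo terms of degree greater than $p$, the equation*
$$x=8bI+\langle\tau|G(x)WG(x)\big(|\tau\rangle-|z\rangle\big)\tag{8}$$
*has a solution $x=h+n$, where $n$ has no constant term, $\|n\|_\star\le1/2$ and $\|e^{x/2}\|_2\le4$.*

*Proof.* We work in the finite-dimensional algebra of polynomials truncated at degree $p$. There $x$ has the same spectrum as $h$, so the functional calculus applies. By (4), equation (8) reads
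$$n=\mathcal E\mathcal F(n)+\mathcal Q(n)-\mathcal Z(n),$$
where
$$\mathcal F(n)=\big(D_G(n)|\tau\rangle,\ \langle\tau|D_G(n)\big),\qquad\mathcal E(c,\rho)=\langle\tau|G(h)Wc+\rho\,WG(h)|\tau\rangle,$$
$$\mathcal Z(n)=\langle\tau|G(x)WG(x)|z\rangle,$$
and $\mathcal Q(n)$ collects the terms of $\langle\tau|G(x)WG(x)|\tau\rangle$ of order at least two in $n$.

*The linear term.* We have $\mathcal F\mathcal E=\mathcal A_2^{\mathbb C}$, so
$$(I-\mathcal E\mathcal F)^{-1}=I+\mathcal E(I-\mathcal A_2^{\mathbb C})^{-1}\mathcal F .$$
By (7), $\|\mathcal F(n)\|_2\le K\|n\|_\star$. By Lemma 2, the inverse in the middle increases $\|\cdot\|_2$ by a factor of at most $K$. Moreover, $\|\mathcal E(c,\rho)\|_\star\le K\|(c,\rho)\|_2$. Hence $(I-\mathcal E\mathcal F)^{-1}$ has norm at most $K$ for $\|\cdot\|_\star$. The degree-$m$ part of $\mathcal Q-\mathcal Z$ involves only lower-degree parts of $n$, so the equation determines $n$ degree by degree.

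*The nonlinear terms.* Put $\sigma=\|n\|_\star$. Suppose that $\sigma\le\sigma_0$, where $\sigma_0\le1/2$ is a sufficiently small inverse polynomial in $b$. The Neumann series gives $\|R_\zeta(x)\|_\star\le2$, and hence
$$\|G(x)\|_\star\le K,\qquad\|\mathcal Q(n)\|_\star\le K\sigma^2,\qquad\|\mathcal Z(n)\|_{\rm row}\le Kr,\qquad\|\Psi^{x,h}(n)\|_\star\le1/3 .$$
Identity (3) and the bounds (7) give $\|e^{x/2}\|_2\le\frac13\|e^{x/2}\|_2+\frac43\sqrt3$. Thus $\|e^{x/2}\|_2\le4$.

It remains to bound the column norm of $\mathcal Z$, and this is where the filters are needed. We have $g_\ell(\zeta)=e^{-\ell/2}e^{\zeta/2}/\big(2\cosh((\zeta-\ell)/2)\big)$, and the reciprocal of this hyperbolic cosine is bounded on the contour. Therefore
$$\|g_\ell(x)\|_2\le Ke^{-\ell/2}.$$
Let $\mathsf z_\ell$ be the row vector $|Y\rangle\mapsto\mathrm{Tr}(z_\ell Y)$. Its coefficients are orthonormal rows, so $\|\mathsf z_\ell\|_{\rm col}=r$. The partial trace is cyclic for operators on the traced register. Thus
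$$\mathcal Z(n)=\sum_\ell\mathrm{Tr}_2\big[(I\otimes z_\ell\tau_\ell g_\ell(x))\,W\,(I\otimes g_\ell(x))\big]=\sum_\ell\mathsf z_\ell\,\tau_\ell\,g_\ell(x)\,W\,|g_\ell(x)\rangle .$$
By (4), the $\ell$-th summand has column norm at most $r\cdot7e^{\ell/2}\cdot K\cdot Ke^{-\ell/2}$. The exponentials cancel and $|\Lambda|=O(b)$. So $\|\mathcal Z(n)\|_{\rm col}\le Kr$.

*Conclusion.* We have shown that $\sigma\le K(\sigma^2+r)$ whenever $\sigma\le\sigma_0$. As a function of $r$, the quantity $\sigma$ is continuous and vanishes at $0$. Put $\sigma_1=\min(\sigma_0,1/(2K))$. For $r\le\sigma_1/(4K)$ the inequality excludes $\sigma=\sigma_1$, so $\sigma<\sigma_1$ throughout this range. ∎

**Evaluation.** Since $|\tau\rangle$ is regular, we can write $|\tau\rangle-|\tau'\rangle=\xi+J_0$, with $\xi=|\tau\rangle^\flat$ and $q(J_0)\le K$. By (6), there is $N_0=p\cdot\mathrm{poly}(b)$, with $N_0\ge\eta^{-2}$, such that every $N\ge N_0$ satisfies
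$$\gamma(\kappa\,\xi^{\otimes m})\le(\eta r)^m\qquad(0\le m\le3p).$$
Assume $N\ge N_0$. For a family $X$ of polynomials, let $\hat X$ be the kernel $X_V(\xi(V,V'))$. If $X$ is homogeneous of degree $m$, then $\hat XE$ is the unprimed block row $(X_w)_w$ multiplied by $\xi^{\otimes m}\otimes E$.

Suppose now that $\|X\|_{\rm row}\le K$ and that all terms of $X$ have degree in $[m,3p]$. Then (5) gives
$$\gamma(\kappa\hat XE)\le K\eta^m\gamma(E),\qquad[\hat XE]_{j+1}\le K\eta^m[E]_j,\qquad[E\hat X^*]_{j+1}\le K\eta^m[E]_j .\tag{9}$$
If $m=2$, we can instead retain one factor $\xi$ and use $[\xi]_j\le K[\,|\delta\rangle]_j$. This gives
$$[\hat X]_{j+1}=[\hat X^*]_{j+1}\le K\eta\,[\,|\delta\rangle]_j .\tag{10}$$
Functions of $x$ are truncated at degree $p$ before evaluation. By (9), terms of degree greater than $p$ contribute errors of at most $K\eta^{p+1}\le K\mu$.

## STABILITY ANALYSIS

The kernels $\hat x$ and $\hat x^*$ nearly solve the same equation, expanded around $V$ and around $V'$ respectively. We first show that their difference has query cost only $K$.

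**Lemma 6 (Feedback Stability).** *The kernel $u=\hat x-\hat x^*$ satisfies $[u]_j\le K\mu$ for all $j\ge j_1$, where $j_1=O(p)$.*

*Proof.* The kernel $u$ is bounded by (9), and $u^*=-u$. We work relative to $(u,\mu,0)$.

Let $\hat R_\zeta$ be the evaluation of $R_\zeta(x)$. Then $\hat R_\zeta(\zeta-\hat x)=I+\hat T_\zeta$, where $T_\zeta$ has row norm at most $K$ and degrees in $(p,2p]$. Hence
$$\hat R_\zeta\,u\,\hat R_{\bar\zeta}^*=\hat R_\zeta(I+\hat T_{\bar\zeta}^*)-(I+\hat T_\zeta)\hat R_{\bar\zeta}^* .$$
Let $f$ be $G$ or $e^{\zeta/2}$, and let $\hat f$ be the evaluation of $f(x)$. The contour is symmetric under conjugation, so integrating gives
$$\hat f-\hat f^*=\oint f(\zeta)\,\hat R_\zeta\,u\,\hat R_{\bar\zeta}^*+E_f,\qquad\gamma(\kappa^2E_f)\le K\mu.\tag{11}$$
The polynomial $R_\zeta(x)-R_\zeta(h)$ has no constant term. So (9) gives $\hat G-\hat G^*\approx D_G^{h,h'}(u)$.

Now evaluate (8), using $|\tau\rangle-\xi=|\tau'\rangle+J_0$, and apply $*$:
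$$\hat x\approx8bI+\langle\tau|\hat GW\hat G|\tau'\rangle,\qquad\hat x^*\approx8bI+\langle\tau|\hat G^*W'\hat G^*|\tau'\rangle .$$
Subtracting gives
$$u\approx\langle\tau|\,\hat GW(\hat G-\hat G^*)+\hat G(W-W')\hat G^*+(\hat G-\hat G^*)W'\hat G^*\,|\tau'\rangle .$$
The middle term is $\approx0$, because $q(W-W')\le K$. Put $c=D_G^{h,h'}(u)|\tau'\rangle$ and $\rho=\langle\tau|D_G^{h,h'}(u)=-c^*$. Then $c$ is bounded and $[c]_j\le K[u]_j$. By (9) we may replace the outer filters by their constant terms, so
$$u\approx\langle\tau|G(h)Wc+\rho\,W'G(h')|\tau'\rangle.\tag{12}$$

Substitute (12) into the definition of $c$. With $W$ acting on the first matrix indices of two copies of $\mathcal H^\Lambda$, we obtain
$$c\approx\oint\big(G(\zeta)R_\zeta(h)\otimes\langle\tau|G(h)\big)W\big(R_\zeta(h')|\tau'\rangle\otimes c\big)+\oint\big(G(\zeta)R_\zeta(h)\otimes\rho\big)W'\big(R_\zeta(h')|\tau'\rangle\otimes G(h')|\tau'\rangle\big).$$
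In the first integral, exchange $R_\zeta(h')|\tau'\rangle$ for its unprimed version. In the second, exchange $G(\zeta)R_\zeta(h)$ for its primed version. The result is $c\approx Lc+(I\otimes\rho)\theta'$, where $(L,\theta)$ is the pair defining $\mathcal A_2$. The displayed integrals show that $L$ and $\theta$ are regular.

Lemmas 2 and 4 give $c\approx0$, and hence $\rho\approx0$. Then $u\approx0$ by (12), and absorption finishes the proof. ∎

The next lemma transfers this bound to the equilibria. The factor $\sqrt d$ enters exactly once, in its first step.

**Lemma 7 (Equilibrium Stability).** *We have $[\,|\delta\rangle]_j\le K\sqrt d\,\mu$ for all $j\ge j_2$, where $j_2=O(p)$.*

*Proof.* We work relative to $(|\delta\rangle,\sqrt d\,\mu,j_1)$. Put $y=e^{x/2}-a$. This polynomial has no constant term, and $\|y\|_2\le6$ by Lemma 5.

*Step 1: vectorization.* For $f=e^{\zeta/2}$ we have $\hat f-\hat f^*=\delta+\hat y-\hat y^*$. By (11), (9) and Lemma 6, $[\hat f-\hat f^*]_{j_1+2}\le K\mu$. Any $d\times d$ kernel $E$ satisfies $|E\rangle=(E\otimes I)|I\rangle$, and the vector $|I\rangle$ has norm $\sqrt d$. Hence
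$$|\delta\rangle\approx|\hat y^*\rangle-|\hat y\rangle.\tag{13}$$
Here $*$ is applied to the matrix before it is vectorized.

*Step 2: linearization.* Let $F=\big(I+e^{(h\otimes I-I\otimes\bar h)/2}\big)^{-1}$. This family is regular, by the Cauchy formula on a rectangle of length $O(b)$ and height $2$. In an eigenbasis of $h$, it multiplies entry $(i,j)$ of a matrix by $a_j/(a_i+a_j)$. Therefore
$$F(Ya+aY)=Ya,\qquad F(Y^\dagger)=\big((I-F)Y\big)^\dagger.\tag{14}$$
By (3), $y$ agrees with $\Psi(n)a+a\Psi(n)$ in degree one. So the polynomials
$$Y_1=Fy-\Psi(n)a,\qquad Y_2=(I-F)y-a\Psi(n)$$
have only terms of degree at least two. They satisfy $\|Y_i\|_2\le K$, by (7) and Lemma 5.

For any matrix polynomial $Y$, the column $|Y\rangle$ has row norm at most $\|Y\|_2$. Also, $|\hat Y^*\rangle=\hat X^*$ for the row-vector polynomial $X=\sum_wz^w\langle Y_w^\dagger|$, whose row norm is $\|Y\|_2$. Thus (9) and (10) apply to both vectorizations.

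Applying (10) to $Y_1$ and $Y_2$ gives
$$F|\hat y\rangle\approx\Psi^{h,h}(\hat n)|a\rangle,\qquad F'|\hat y^*\rangle\approx\Psi^{h',h'}(\hat n^*)|a'\rangle .$$
By (6), and by (9) with $m=1$, each of the kernels
$$(F-F')|\hat y^*\rangle,\qquad\hat n\big(R_\omega(h)|a\rangle-R_\omega(h')|a'\rangle\big),\qquad\big(R_\zeta(h)-R_\zeta(h')\big)\hat n^*$$
is $\approx0$. Multiplying (13) by $F$ therefore gives $F|\delta\rangle\approx\Psi^{h,h'}(\hat n^*-\hat n)|a'\rangle$. Since $\hat n^*-\hat n=h-h'-u$, Lemma 6 yields
$$F|\delta\rangle\approx\Psi^{h,h'}(h-h')|a'\rangle.\tag{15}$$

*Step 3: closing the equation.* We have
$$h-h'=\langle a|W|\delta\rangle+\langle a|(W-W')|a'\rangle+\langle\delta|W'|a'\rangle,$$
and the middle term is $\approx0$. So (15) becomes
$$F|\delta\rangle\approx\oint\!\!\oint\psi\,\Big\{\big(R_\zeta(h)\otimes\langle a|\big)W\big(R_\omega(h')|a'\rangle\otimes|\delta\rangle\big)+\big(R_\zeta(h)\otimes\langle\delta|\big)W'\big(R_\omega(h')|a'\rangle\otimes|a'\rangle\big)\Big\}.$$
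Exchange $R_\omega(h')|a'\rangle$ in the first term and $R_\zeta(h)$ in the second. We obtain
$$F|\delta\rangle\approx L_0|\delta\rangle+(I\otimes\langle\delta|)\theta_0',$$
where the regular pair $(L_0,\theta_0)$ defines $\mathcal A_0(Y)=\Psi\big(S(Ya+aY^\dagger)\big)a$.

The map $|Y\rangle\mapsto|Y^\dagger\rangle$ is entrywise conjugation followed by a swap, so it preserves $\approx$ and regularity. It fixes $|\delta\rangle$, and by (14) it sends $F|\delta\rangle$ to $(I-F)|\delta\rangle$. Apply it to the last relation and add the two relations. This gives
$$|\delta\rangle\approx L|\delta\rangle+(I\otimes\langle\delta|)\theta',$$
where the regular pair $(L,\theta)$ defines $\mathcal A_0(Y)+\mathcal A_0(Y^\dagger)^\dagger=\mathcal A_1(Y)$. Since $\langle\delta|=-(|\delta\rangle)^*$, Lemmas 2 and 4 give $|\delta\rangle\approx0$. Absorption finishes the proof. ∎

## PROOF OF THE MAIN RESULT

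The following lemma is an approximate form of the catalytic state-conversion algorithm of Belovs and Yolcu [BY23]; see also [BJY24]. We include a proof.

**Lemma 8 (Conversion).** *Let $(\Phi_V)_{V\in\mathcal V}$ be unit vectors with $1-\langle\Phi|\Phi'\rangle=J+E$, where $q(J)<T_0$ and $\gamma(E)<\lambda^2$. Then $T=\lceil T_0/\lambda^2\rceil$ applications of $O$ suffice to prepare $\Phi_V$, tensored with a fixed state, to within $4\lambda$ in norm for every $V\in\mathcal V$.*

*Proof.* Write $O$ for $O\otimes I$. Factor $J=\langle v|(O-O')|w'\rangle$ and $E=\langle e_1|e_2'\rangle$, with $\|v\|,\|w\|\le\sqrt{T_0}$ and $\|e_1\|,\|e_2\|\le\lambda$. Put
$$e_\pm=\tfrac12(e_1\pm e_2),\qquad f=\tfrac12(Ov+w)\oplus\tfrac12(v-Ow).$$
Then $\|f\|^2\le T_0$. Expanding with $O^2=I$ gives
$$\tfrac12(J+J^*)=\langle f|f'\rangle-\langle Of|O'f'\rangle,\qquad\tfrac12(E+E^*)=\langle e_+|e_+'\rangle-\langle e_-|e_-'\rangle .$$
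The kernel $J+E$ is invariant under $*$. So, for any fixed unit vector $\Phi_0$, the families $\Phi_0\oplus e_-\oplus Of$ and $\Phi\oplus e_+\oplus f$ have the same Gram matrix. Some unitary $\mathsf C$, independent of $V$, therefore maps the first family to the second.

Let $\mathcal P$ be the space of the first two summands and $\mathcal W$ that of the third. Work in $(\mathbb C^T\otimes\mathcal P)\oplus\mathcal W$. For $t=1,\dots,T$, apply $O$ to $\mathcal W$ and then $\mathsf C$ to $(|t\rangle\otimes\mathcal P)\oplus\mathcal W$. This performs the exact transformation
$$T^{-1/2}\Big(\sum_t|t\rangle(\Phi_0\oplus e_-)\ \oplus\ f\Big)\ \longmapsto\ T^{-1/2}\Big(\sum_t|t\rangle(\Phi\oplus e_+)\ \oplus\ f\Big).$$
Omitting $e_\pm$ and $f$ from both sides costs at most $2\lambda+2\sqrt{T_0/T}\le4\lambda$. ∎

*Proof of Theorem 2.* First fix a finite set $\mathcal V$. Take $N=\lceil4k/\lambda\rceil N_0$ and $M=j_2N$. These choices do not depend on $s$. Consider the scalar kernels
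$$\Gamma_s=\kappa^{j_2}=e^{-M\|a-a'\|_F^2}.$$
By Lemma 1, $\Gamma_0=1$. Also $\Gamma_1=\langle\Phi|\Phi'\rangle$, where $\Phi=\mathrm{coh}(\sqrt{2M}\,a)$ is taken at $s=1$. All the inner products involved are real, so
$$\dot\Gamma_s=-2M\kappa^{j_2}\big(\langle\dot a|\delta\rangle-\langle\delta|\dot a'\rangle\big).$$
The norm $[\cdot]_0$ does not depend on $s$. By (5) and Lemmas 2 and 7,
$$[1-\Gamma_1]_0\le\int_0^1[\dot\Gamma_s]_0\,ds\le KM\sqrt d\,\mu\le\mathrm{poly}(b)\,(k/\lambda)\,\sqrt d\;p^2\,2^{-p}.$$
Choose the least $p\ge2$ that makes the right side smaller than $\lambda^2$. Then $2^p\le\sqrt d\cdot\mathrm{poly}(b,k,1/\lambda)$. By the definition of $[\cdot]_0$, we can write $1-\Gamma_1=J+E$ with $\gamma(E)<\lambda^2$ and $q(J)<\lambda^22^p$. Lemma 8 prepares $\Phi$ to error $4\lambda$ using $T=2^p$ applications of $O$.

Let $(\alpha,\beta)$ be the normalized pair from Lemma 1. The state $\Phi$ is a product of coherent states for the two diagonal blocks of $a$. Measuring the particle number in each block leaves that many copies of $|\sqrt\alpha\rangle$ and of $|\sqrt\beta\rangle$. Each count is Poisson with mean at least $M\ge4k/\lambda$. By Chebyshev's inequality, each is at least $k$ with probability at least $1-\lambda$. Discarding the surplus copies and the second tensor factors leaves $(\alpha\otimes\beta)^{\otimes k}$.

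The bound $T$ does not depend on $\mathcal V$. We may therefore take $\mathcal V$ to be a net of the compact set of all referees, with radius $\min(\lambda/T,\epsilon/4)$ in operator norm. Replacing a referee by its nearest net point changes the output by $O(\lambda)$ and changes every duality gap by at most $\epsilon/2$. The pair belonging to that net point is thus an $\epsilon$-Nash equilibrium of the true game. Rescaling $\lambda$ proves the first claim.

For the value, note that the payoff of an $\epsilon/2$-Nash equilibrium is within $\epsilon/2$ of it. Hadamard tests of $V$ on $k=O(1/\epsilon^2)$ copies estimate that payoff to within $\epsilon/2$. ∎

The unitary $\mathsf C$ comes from a Gram-matrix identity, and the proof gives no small circuit for it. This leaves the following open problem.

**Conjecture 1.** *The guarantee of Theorem 2 can be achieved with $\sqrt d\cdot\mathrm{poly}(\log d,1/\epsilon,k,1/\lambda)$ elementary gates and queries, on $\mathrm{poly}(\log d,1/\epsilon,k,1/\lambda)$ qubits, whenever the referee acts on $\mathrm{poly}(\log d)$ qubits.*

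---

**ALGORITHM 1: Coherent Path Following (CPF)**

**Input:** Accuracy $\epsilon$, error $\lambda$, number of copies $k$, and query access to the referee.

Fix $M$, $T$ and the net $\mathcal V$ as in the proof of Theorem 2, and $\mathsf C$ as in Lemma 8. // Uses no queries.

▹ **Prepare** $T^{-1/2}\sum_t|t\rangle(\Phi_0\oplus0)$ in $(\mathbb C^T\otimes\mathcal P)\oplus\mathcal W$.

**for** $t=1,\dots,T$ **do**

  ▹ **Call** the referee: apply $O$ to $\mathcal W$.

  ▹ **Apply** $\mathsf C$ to $(|t\rangle\otimes\mathcal P)\oplus\mathcal W$.

**end**

▹ **Measure** the particle number in Alice's block and in Bob's block.

**Output:** The first tensor factors of $k$ particles from each block, or a fixed state if these are not available.
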